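# The Minimax Rate for Estimating the Optimal Convex Risk of a Linear Predictor from Sublinear Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ much smaller than the dimension $d$ is generally too small to learn a good linear predictor, but it may still reveal the risk of the best one. Sharp rates for this problem are known for the squared loss in a linear model. We determine the rate for convex Lipschitz losses, with arbitrary labels and an unknown sub-Gaussian covariate distribution. Put $\Lambda=1+\log\frac{\log d}{\log(d/n)}$. For losses of Hölder smoothness $s\in[1,2]$ and all $n\le d/\log d$, the worst-case minimax error is $\Lambda^{-1-3s/2}$, up to a power of $\log\Lambda$. In particular, estimating the optimal hinge risk to accuracy $\epsilon$ takes $d^{1-\gamma}$ samples, where $\gamma=\exp(-\widetilde\Theta(\epsilon^{-2/5}))$. The upper bound rests on a martingale inequality that controls the approximation error of a sieve built from tree-shaped moments. The lower bound holds for all estimators.

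## 1 Introduction

Before collecting enough data to train a model, one would like to know how well it could perform. Kong and Valiant (2018) call this *estimating learnability*. They consider a linear model with bounded coefficients, independent noise, and covariates that are an unknown linear image of independent coordinates. They show that the optimal squared risk can be estimated to accuracy of order $\epsilon$ from $O_\epsilon(d^{1-\sqrt\epsilon})$ samples, and that this exponent is optimal. They also treat classification with Gaussian covariates and a correctly specified logistic model.

Their method uses the closed form of the least-squares solution. The first open direction they list is to handle more general losses and settings. For the hinge loss with arbitrary labels there is no closed form, and the optimum depends on much more than the covariance.

We settle this question for convex Lipschitz losses and sub-Gaussian covariates, including the exponent of the minimax rate. Our contributions are:

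1. **Approximation of the optimum.** Moments indexed by trees with $D^{O(D)}$ vertices generate a predictor of excess risk $\widetilde O(D^{-1-3s/2})$ (Corollary 4.6). The exponent comes from an averaging inequality for martingales (Lemma 4.5).
2. **A unified estimator.** For every loss in the class, we attain error $\widetilde O(\Lambda^{-1-3s/2})$ without a model for the labels or independence among coordinates (Theorem 4.7).
3. **A matching lower bound.** For each $s$, the exponent is optimal for an explicit classification loss, which is the hinge loss when $s=1$ (Theorem 4.8). Thus the saving in the exponent of $d$, which is polynomial in $\epsilon$ for least squares, is exponentially small for these losses.

## 2 Problem Statement and Notations

We observe $n$ independent copies of $(X,Y)\sim P$, where $X\in\mathbb R^d$ and $Y$ lies in an arbitrary measurable space $\mathcal Y$. Fix $\kappa\ge3$ and $s\in[1,2]$.

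**Assumption 2.1 (Covariates).** For all $u\in\mathbb R^d$ and $p\ge1$, we have $\|\langle u,X\rangle\|_{L^p}\le\kappa\sqrt p\,\|u\|$.

**Assumption 2.2 (Loss).** The loss $\ell$ is known and measurable. Each $\ell(\cdot,y)$ is convex and 1-Lipschitz, with $|\ell(0,y)|\le1$. Its right derivative satisfies
$$\ell'(t',y)-\ell'(t,y)\le2(t'-t)^{s-1}\qquad(t<t').$$

The last condition is automatic when $s=1$. The estimand is
$$\psi(P)=\min_{\|\theta\|\le1}R(\theta),\qquad R(\theta)=\mathbb E\,\ell(\langle\theta,X\rangle,Y).$$
The minimax error is
$$\mathcal E_{n,d}(\ell)=\inf_{\hat\psi}\sup_P\mathbb E|\hat\psi-\psi(P)|,$$
where $P$ ranges over all distributions satisfying Assumption 2.1.

**Notation.** For $n<d$, write $\varrho=\log d/\log(d/n)$ and $\Lambda=1+\log\varrho$. Constants $c,C>0$ depend only on $\kappa$ and may change between occurrences. For a filtration $(\mathcal F_j)$, write $\mathbb E_j=\mathbb E[\cdot\mid\mathcal F_j]$. The upper bound uses an integer $D$ larger than a suitable constant, together with
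$$L=\log D,\qquad\varepsilon=D^{-10},\qquad\nu=D^{-40}.$$

## 3 Plug-in Estimator

The plug-in estimator is the minimum empirical risk. Its bias need not vanish in our regime. Take the hinge loss, $X\sim N(0,I_d)$, and an independent uniform sign $Y$. Then $\psi(P)=1$. If $n=o(d)$, the equations $Y_i\langle\theta,X_i\rangle=1$ have, with probability tending to one, a solution of squared norm $(1+o(1))n/d$. The plug-in estimate is then zero.

We therefore work with moments that have unbiased estimators, and study how accurately they determine $\psi(P)$.

## 4 Methodology

Section 4.1 introduces these moments. Section 4.2 builds a sieve from them and bounds its approximation error. Section 4.3 gives the estimator and both minimax bounds, and Section 4.4 gives examples. Proofs are in Appendix B.

### 4.1 Estimation of Tree Moments

**Reduction to finitely many labels.** Choose a maximal $\varepsilon$-separated subset of $\{\ell(\cdot,y):y\in\mathcal Y\}$ in the supremum norm on $[-1/\varepsilon,1/\varepsilon]$. The standard entropy bound for Lipschitz functions gives it at most $\exp(C/\varepsilon^2)$ members.

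Replace each label by the label of a nearest member. The loss at $t$ changes by at most $\varepsilon+2(|t|-1/\varepsilon)_+\le\varepsilon(1+t^2)$, so $\psi$ changes by at most $C\varepsilon$. For the upper bound we may therefore assume $|\mathcal Y|\le\exp(D^C)$.

**Definition 4.1 (Tree vectors and moments).** Let $\tau$ be a rooted tree with $|\tau|$ vertices, each labeled by an element of $\mathcal Y$. If its root has label $y$ and child subtrees $\tau_1,\dots,\tau_r$, define recursively
$$v_\tau=\mathbb E\Big[\mathbf 1_{\{Y=y\}}X\prod_{i=1}^r\langle v_{\tau_i},X\rangle\Big],\qquad m_\tau=\mathbb E\Big[\mathbf 1_{\{Y=y\}}\prod_{i=1}^r\langle v_{\tau_i},X\rangle\Big].$$

Equivalently, assign an independent observation to each vertex. Then $m_\tau$ is the expectation of
$$\prod_{w\in\tau}\mathbf 1_{\{Y_w=y_w\}}\prod_{\{w,w'\}\text{ an edge}}\langle X_w,X_{w'}\rangle.\tag{1}$$
To estimate it, give each vertex its own fold of $\lfloor n/|\tau|\rfloor$ observations. Let $\hat m_\tau$ be the average of (1) over all choices of one observation per fold.

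**Lemma 4.2 (Variance of tree moments).** If $|\tau|\le n\le d$, then $\hat m_\tau$ is unbiased and
$$\operatorname{Var}(\hat m_\tau)\le(C|\tau|)^{3|\tau|}\,\frac{(d/n)^{|\tau|}}d.$$

### 4.2 Approximation via a Tree Sieve

Define the convex set
$$\mathcal V_k=\Big\{\sum_{|\tau|\le k}\alpha_\tau v_\tau:\ \|\alpha\|_1\le e^k\Big\}.$$
We will estimate the norms and risks of its members without estimating the vectors themselves. Multilinearity gives two rules.

- **(V1)** If $u_i\in\mathcal V_{k_i}$, then $\mathbb E[\mathbf 1_{\{Y=y\}}X\prod_i\langle u_i,X\rangle]\in\mathcal V_{1+\sum_i k_i}$.
- **(V2)** A linear combination of members of $\mathcal V_k$, with absolute coefficient sum at most $e^m$, lies in $\mathcal V_{k+m}$.

To apply these rules to Lipschitz functions, we approximate by polynomials.

**Lemma 4.3 (Polynomial approximation).** There is an integer $2\le Q\le D^C$ with the following property. Let $m\le D$. Suppose each $f(y,\cdot):\mathbb R^m\to\mathbb R$ is $\nu^{-1}$-Lipschitz in every coordinate and satisfies $|f(y,0)|\le\nu^{-1}$. Then there are polynomials $p(y,\cdot)$ of total degree at most $Q$ such that
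$$\big\|(f-p)(Y,\langle u_1,X\rangle,\dots,\langle u_m,X\rangle)\big\|_{L^2}\le\nu$$
for all admissible $P$ and all $\|u_i\|\le2$. Their absolute coefficient sum, over all labels, is at most $e^Q$.

The next lemma finds members of the sieve whose predictions follow a martingale, up to controlled perturbations.

**Lemma 4.4 (Martingale representation).** There are $k\le D^{CD}$ and $h=C\sqrt{L/D}$, independent of $P$, with the following property. Let $\|\theta^*\|\le1$ and $M=\langle\theta^*,X\rangle$. On an extension of the probability space there are

- a filtration $(\mathcal F_j)_{j=0}^D$ with $\mathcal F_0=\sigma(Y)$;
- a set $J\subseteq\{1,\dots,D\}$ with $|J|\ge D/2$;
- for each $j\in J$, a deterministic vector $\theta_j\in\mathcal V_k$ with $\|\theta_j\|\le1+\nu$, and an $\mathcal F_j$-measurable variable $c_j$,

such that, for $j\in J$,
$$\mathbb E_{j-1}c_j=0,\qquad|c_j|\le h,\qquad\mathbb E_{j-1}c_j^2\le2\,\mathbb E_{j-1}[c_jM],\tag{2}$$
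and
$$\mathbb E\big|\langle\theta_j,X\rangle-\mathbb E_{j-1}M-c_j\big|\le\varepsilon.\tag{3}$$

By Jensen's inequality, $\mathbb E_{j-1}M$ has no larger risk than $M$. Averaging over $j$ removes most of the effect of the perturbations.

**Lemma 4.5 (Averaging inequality).** Let $M$ be integrable and let $Y$ be finitely valued and $\mathcal F_0$-measurable. Suppose that $h\le1/2$ and that adapted variables $c_j$ satisfy (2) on a set $J\subseteq\{1,\dots,D\}$ with $|J|\ge D/2$. Then there is a deterministic probability vector $(\omega_j)_{j\in J}$ such that $A=\sum_j\omega_j(\mathbb E_{j-1}M+c_j)$ satisfies
$$\mathbb E\ell(A,Y)\le\mathbb E\ell(M,Y)+C\Big(\frac{L^2}{D}\Big)^{s+1}h^s+C\varepsilon.$$

*Remark.* For $s=1$, orthogonality of the $c_j$ alone gives an error of order $h/\sqrt D$. The last condition in (2) improves this to $\widetilde O(h/D^2)$. It allows a perturbation only when the martingale also moves, and that movement creates slack in Jensen's inequality.

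Apply both lemmas to a minimizer $\theta^*$ and put $\bar\theta=\sum_j\omega_j\theta_j$. Using (3) and the Lipschitz property gives the following.

**Corollary 4.6 (Sieve approximation).** Some $\bar\theta\in\mathcal V_k$ satisfies $\|\bar\theta\|\le1+\nu$ and
$$R(\bar\theta)\le\psi(P)+CD^{-1-3s/2}\log^7D.$$

### 4.3 Unified Estimator and Minimax Rate

**Estimator.** Let $p$ be the approximation to $\ell$ from Lemma 4.3. Write $\theta(\alpha)=\sum_{|\tau|\le k}\alpha_\tau v_\tau$, and put
$$F_1(\alpha)=\mathbb E\,p(Y,\langle\theta(\alpha),X\rangle),\qquad F_2(\alpha)=\|\theta(\alpha)\|^2.$$
Both are linear combinations of moments $m_\tau$ with $|\tau|\le Qk+1$, whose coefficients are known polynomials in $\alpha$. For $F_2$, note that $\langle v_\tau,v_{\tau'}\rangle$ is the moment of the tree obtained by attaching $\tau'$ to the root of $\tau$.

Replace each $m_\tau$ by $\hat m_\tau$ to obtain $\hat F_1$ and $\hat F_2$. Our estimator is
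$$\hat\psi=\min\big\{\hat F_1(\alpha):\ \|\alpha\|_1\le e^k,\ \hat F_2(\alpha)\le1+2\varepsilon\big\},\tag{4}$$
clipped to $[-1-\kappa,1+\kappa]$. The feasible set is compact and contains zero.

**Theorem 4.7 (Convergence rate).** Under Assumptions 2.1 and 2.2, for all $1\le n\le d/2$,
$$\mathcal E_{n,d}(\ell)\le C\,\Lambda^{-1-3s/2}\log^{11}(e\Lambda).$$
When $\Lambda$ exceeds a constant, the bound is attained by (4) with $D\asymp\Lambda/\log\Lambda$.

**Optimality.** Let $\varphi_s$ be the continuous function that vanishes on $(-\infty,0]$ and has derivative $\min(2u,1)^{s-1}$ for $u>0$. The classification loss
$$\ell_s(t,y)=\varphi_s(1-yt),\qquad y\in\{-1,1\},$$
satisfies Assumption 2.2.

**Theorem 4.8 (Minimax lower bound).** There are absolute constants $c>0$ and $d_0$ such that, for all $s\in[1,2]$, $d\ge d_0$ and $1\le n\le d/\log d$,
$$\mathcal E_{n,d}(\ell_s)\ge c\,\Lambda^{-1-3s/2}.$$

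### 4.4 Loss Function Examples

If $n=d^{1-\gamma}$, then $\Lambda=1+\log(1/\gamma)$. The theorems therefore determine the sample-size exponent at a small fixed accuracy $\epsilon$, as $d\to\infty$.

#### 4.4.1 Hinge Loss

The loss $\ell_1$ is $(1-yt)_+$, and its minimax error is $\widetilde\Theta(\Lambda^{-5/2})$. Accuracy $\epsilon$ corresponds to $\gamma=\exp(-\widetilde\Theta(\epsilon^{-2/5}))$. At $n=\lfloor d/\log d\rfloor$, the error is $(\log\log d)^{-5/2+o(1)}$.

#### 4.4.2 Huberized Hinge Loss

The loss $\ell_2$ replaces the corner of the hinge by a quadratic piece. Its minimax error is $\widetilde\Theta(\Lambda^{-4})$, so $\gamma=\exp(-\widetilde\Theta(\epsilon^{-1/4}))$. A Lipschitz derivative improves the rate but does not restore the least-squares behavior $\gamma\asymp\sqrt\epsilon$.

## 5 Conclusion

For $n\le d/\log d$, the worst-case error for estimating the optimal risk under convex Lipschitz losses of smoothness $s\in[1,2]$ is $\widetilde\Theta(\Lambda^{-1-3s/2})$. The two bounds differ by a power of $\log\Lambda$, and particular losses in a class may admit faster rates. We do not determine the rate for $n>d/\log d$. We also do not claim that (4) can be computed efficiently when $D$ grows.

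## A Related Works

**Estimating learnability.** Dicker (2014) and Verzelen and Gassiat (2018) estimate signal and noise levels in Gaussian linear models. Kong and Valiant (2018) is the closest work. It handles unknown covariance with unbiased statistics indexed by paths, following the cycle statistics of Kong and Valiant (2017). Lemma 4.2 extends that idea to trees. To our knowledge, the published literature contains no minimax rate for the problem in Section 2.

**Higher-order debiasing.** Robins et al. (2008) remove plug-in bias using higher-order U-statistics. Lin et al. (2024) and Chang and Kuchibhotla (2026) debias smooth functionals in growing dimension, with regression guarantees in regimes where $d=o(n)$. Here $n=o(d)$ and the functional need not be smooth.

**Proof techniques.** Tree expansions of polynomial iterations appear in Bayati et al. (2015). Lemma 4.4 uses the energy-increment method of Frieze and Kannan (1999) and Trevisan et al. (2009). The stopping argument in Lemma 4.5 is of the type used for martingale $H^1$–BMO duality (Garsia, 1973). The lower bound combines a chain objective, in the tradition of Nemirovski and Yudin (1983), with the channel comparison theorem of Polyanskiy and Wu (2020).

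## B Proof Details

### B.1 Proof of Lemma 4.2 (Variance of tree moments)

Unbiasedness is immediate. For a nonempty vertex set $I$, let $\zeta_I$ be the second moment of the conditional expectation of (1) given the observations at $I$. Two terms of $\hat m_\tau$ that share exactly those observations have covariance at most $\zeta_I$. Hence
$$\operatorname{Var}(\hat m_\tau)\le\sum_{I\ne\emptyset}(2|\tau|/n)^{|I|}\zeta_I.$$

Reroot the tree at a vertex of $I$. Working upward from the leaves, define for each non-root vertex $w\in I$
$$W_w=\mathbf 1_{\{Y_w=y_w\}}X_w\prod_{w'\text{ child of }w}\langle X_w,W_{w'}\rangle.$$
For $w\notin I$, use the same expression integrated over $(X_w,Y_w)$. Vectors belonging to different children are independent.

If $w$ has $r$ children, Hölder's inequality gives
$$\mathbb E\|W_w\|^2\le d^{\mathbf 1\{w\in I\}}\big(2\kappa^2(r+1)\big)^{r+1}\prod_{w'}\mathbb E\|W_{w'}\|^2.$$
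For $w\in I$, this follows by summing over coordinates. For $w\notin I$, it follows by testing against a unit vector, conditionally on the children.

At the root the expression is scalar, so there is no factor $d$. Since $\sum_w(r_w+1)\le2|\tau|$, we obtain $\zeta_I\le(2\kappa^2|\tau|)^{2|\tau|}d^{|I|-1}$. Sum over $I$ and use $n\le d$. ∎

### B.2 Proof of Lemma 4.3 (Polynomial approximation)

The case $m=0$ is immediate. Otherwise we use Jackson's theorem (DeVore and Lorentz, 1993). It provides a positive linear operator from $C[-a,a]$ to polynomials of degree at most $q$ that preserves constants and has uniform error at most $Ca\operatorname{Lip}(f)/q$.

Put $B=1/\nu$ and $a=8\kappa\sqrt{2mq}$, and apply this operator in each coordinate. On $[-a,a]^m$ the resulting polynomial satisfies
$$|f-p|\le CBma/q,\qquad|p|\le H:=B(1+ma).$$
Outside the cube, Chebyshev's growth bound along a line through the origin gives $|p(y,t)|\le H(2\|t\|_\infty/a)^{mq}$. The same bound holds there for $f$.

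For $\xi_i=\langle u_i,X\rangle$, Assumption 2.1 gives
$$\mathbb E(2\|\xi\|_\infty/a)^{2mq}\le m\,2^{-2mq}.$$
The $L^2$ error is therefore at most
$$CBma/q+2H\sqrt m\,2^{-mq}\le CBm^2/\sqrt q.$$
Choose $q\le D^C$ to make this at most $\nu$.

Since $|p|\le H$ on $[-1,1]^m$, expansion in products of Chebyshev polynomials bounds its absolute coefficient sum by $H\,2^m(q+1)^m3^{mq}$. Summing over at most $\exp(D^C)$ labels proves the claim. ∎

### B.3 Proof of Lemma 4.4 (Martingale representation)

**Step 1. Construction in stages.** Set $\theta_0=0$. We construct $\theta_1,\dots,\theta_D$ with $\|\theta^*-\theta_j\|\le1$, and write
$$\xi_j=\langle\theta_j-\theta_{j-1},X\rangle,\qquad r_j=\langle\theta^*-\theta_j,X\rangle.$$
At stage $j$, let $\mathcal P_j$ consist of the variables $p(Y,\xi_1,\dots,\xi_{j-1})$ that have $L^2$ norm at most 2 and obey the degree and coefficient bounds of Lemma 4.3.

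Start with $\theta=\theta_{j-1}$. The *test vectors* at $\theta$ are
$$\theta,\qquad\theta_{j-1},\qquad\mathbb E[pX],\qquad\mathbb E[p\,\langle\theta-\theta_{j-1},X\rangle X]\qquad(p\in\mathcal P_j).$$
While $\|\theta^*-\theta\|\le1$, their norms are bounded by a constant $C_1\ge1$.

If a test vector $v$ has $|\langle\theta^*-\theta,v\rangle|>\nu$, replace $\theta$ by $\theta\pm\nu v/C_1^2$, using the sign of that inner product. This decreases $\|\theta^*-\theta\|^2$ by at least $\nu^2/C_1^2$. The process stops within $C_1^2/\nu^2$ steps. Call its output $\theta_j$.

**Step 2. Size of the trees.** Suppose $\theta_0,\dots,\theta_{j-1}\in\mathcal V_{k_{j-1}}$. By (V1) and (V2), one update takes a member of $\mathcal V_m$, with $m\ge k_{j-1}$, into $\mathcal V_{m+3+Q(k_{j-1}+2)}$. We may thus take $k_j+1\le D^C(k_{j-1}+1)$. Starting from $k_0=0$ gives $k=k_D\le D^{CD}$.

**Step 3. Consequences of stopping.** The first test gives $\|\theta_j\|^2\le\|\theta_j\|+\nu$, so $\|\theta_j\|\le1+\nu$. The first two tests give
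$$\|\theta_j-\theta_{j-1}\|^2\le\|\theta^*-\theta_{j-1}\|^2-\|\theta^*-\theta_j\|^2+4\nu.$$
The squared increments sum to at most 2. Hence $J=\{j:\|\theta_j-\theta_{j-1}\|^2\le4/D\}$ has at least $D/2$ members.

Let $G_1,\dots,G_D$ be independent standard Gaussians, independent of $(X,Y)$. Put
$$\mathcal F_j=\sigma(Y,\xi_1+\nu G_1,\dots,\xi_j+\nu G_j).$$
Suppose $g$ is $\mathcal F_{j-1}$-measurable and $|g|\le1$. Then $\mathbb E[g\mid X,Y]$ is a function of $(Y,\xi_1,\dots,\xi_{j-1})$ that is bounded by 1 and $\nu^{-1}$-Lipschitz in each $\xi_i$. By Lemma 4.3, it is within $\nu$ in $L^2$ of a member of $\mathcal P_j$.

The last two tests now give $|\mathbb E[gr_j]|+|\mathbb E[g\xi_jr_j]|\le C\nu$. Taking suprema over $g$,
$$\mathbb E|\mathbb E_{j-1}r_j|+\mathbb E|\mathbb E_{j-1}[\xi_jr_j]|\le C\nu.\tag{5}$$

**Step 4. The perturbations.** Fix $j\in J$. Let $o_j$ be $\xi_j+\nu G_j$ clipped to $[-h/2,h/2]$. If the constant in $h$ is large enough, sub-Gaussian tails give $\|o_j-\xi_j\|_{L^2}\le2\nu$. For large $D$ we also have $h\le1/2$.

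Set $c'_j=o_j-\mathbb E_{j-1}o_j$. Then $|c'_j|\le h$ and
$$\langle\theta_j,X\rangle=B_j+c'_j+\eta_j,$$
where $B_j$ is $\mathcal F_{j-1}$-measurable and $\|\eta_j\|_{L^2}\le(D+1)\nu$. Since $M=\langle\theta_j,X\rangle+r_j$, (5) implies
$$\mathbb E|\langle\theta_j,X\rangle-\mathbb E_{j-1}M-c'_j|\le CD\nu.$$

Put $\Delta_j=\mathbb E_{j-1}[c'_jM]-\mathbb E_{j-1}(c'_j)^2$. Expanding gives
$$\Delta_j=\mathbb E_{j-1}\big[c'_j\eta_j+(o_j-\xi_j)r_j+\xi_jr_j\big]-(\mathbb E_{j-1}o_j)(\mathbb E_{j-1}r_j),$$
so $\mathbb E|\Delta_j|\le CD\nu$. Finally, define
$$c_j=c'_j\,\mathbf 1\{\mathbb E_{j-1}(c'_j)^2\ge2|\Delta_j|\}.$$
The indicator is $\mathcal F_{j-1}$-measurable, so (2) holds. Also $\mathbb E(c_j-c'_j)^2\le2\mathbb E|\Delta_j|$. The left side of (3) is thus at most $C\sqrt{D\nu}\le\varepsilon$. ∎

### B.4 Proof of Lemma 4.5 (Averaging inequality)

Put $\rho=40L/D$ and list $J$ as $j_1<j_2<\cdots$. Choose $\omega_{j_i}$ proportional to $e^{\rho i}$. Then
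$$\omega_{j_1}\le\varepsilon,\qquad0\le\omega_{j_i}-\omega_{j_{i-1}}\le\rho\,\omega_{j_i}\quad(i\ge2).\tag{6}$$

Conditioning on $Y$ preserves (2), so we may treat the loss as fixed. Let $\mu$ be half its distributional second derivative. For some constant $\beta$,
$$\ell(t)=\ell(0)+\beta t+\int(|t-a|-|a|)\,\mu(da).\tag{7}$$
The measure $\mu$ has total mass at most 1, and gives mass at most $r^{s-1}$ to an interval of length $r>0$. Since $\mathbb EA=\mathbb EM$, it remains to compare $\mathbb E|A-a|$ with $\mathbb E|M-a|$.

**Step 1. A bound for nonnegative martingales.** For a nonnegative martingale $V$, put
$$H_i(V)=\mathbb E_{i-1}\big(\sqrt{V_i}-\sqrt{V_{i-1}}\big)^2=2\sqrt{V_{i-1}}\big(\sqrt{V_{i-1}}-\mathbb E_{i-1}\sqrt{V_i}\big).$$
For $t>0$, let $\tau$ be the first time at or after $j$ when $V\in(t,4t]$. Since $\sqrt V$ is a nonnegative supermartingale,
$$\mathbb E_j\sum_{i>j}\mathbf 1_{\{t<V_{i-1}\le4t\}}H_i(V)\le4\sqrt t\,\mathbb E_j\big[\sqrt{V_\tau}\,\mathbf 1_{\{\tau<\infty\}}\big]\le8\min(t,V_j).$$
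The last step uses the maximal inequality $\mathbb P(\tau<\infty\mid\mathcal F_j)\le\min(1,V_j/t)$. For $0<b\le1$, summing over $t=b/4,b/16,\dots$ gives
$$\mathbb E_j\sum_{i>j}\mathbf 1_{\{V_{i-1}\le b\}}H_i(V)\le C\min(b,\ LV_j+\nu).\tag{8}$$

For $i\in J$, write $v_i=\mathbb E_{i-1}c_i^2$. Use the identity
$$V_i-V_{i-1}=(\sqrt{V_i}-\sqrt{V_{i-1}})^2+2\sqrt{V_{i-1}}(\sqrt{V_i}-\sqrt{V_{i-1}})$$
and $\mathbb E_{i-1}c_i=0$ to obtain
$$|\mathbb E_{i-1}[c_iV_i]|\le hH_i(V)+2\sqrt{v_iV_{i-1}H_i(V)}.\tag{9}$$
If $V\le1$, factoring the difference of squares also gives
$$|\mathbb E_{i-1}[c_iV_i]|\le2\sqrt{v_iH_i(V)}.\tag{10}$$

**Step 2. Decomposition at a fixed threshold.** Fix $a$ and let $\sigma=\operatorname{sign}(A-a)$. Define
$$N_j=\mathbb E_jM,\qquad N_j^\pm=\mathbb E_j(M-a)_\pm,\qquad q_j^\pm=\mathbb E_j\frac{1\mp\sigma}2,$$
$$g_j=q_j^+N_j^++q_j^-N_j^-,\qquad e_j=\mathbb E_{j-1}[\sigma c_j]=\mp2\,\mathbb E_{j-1}[c_jq_j^\pm].$$
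Because $(\mathbb E_j\sigma)(N_j-a)=N_j^++N_j^--2g_j$,
$$\mathbb E|A-a|-\mathbb E|M-a|=\sum_{j\in J}\omega_j\,\mathbb E[e_j-2g_{j-1}].\tag{11}$$

Let $\Omega_j=\{\max(N_{j-1}^+,N_{j-1}^-)\le2h\}$. For both signs, $|e_j|\le2hq_{j-1}^\pm$. Therefore $|e_j|\le g_{j-1}$ outside $\Omega_j$. Define the remaining future error by
$$U_j=\mathbb E_j\sum_{i\in J,\ i>j}|e_i|\mathbf 1_{\Omega_i}.$$
Summation by parts in (11), using (6), gives
$$\mathbb E|A-a|-\mathbb E|M-a|\le\varepsilon\,\mathbb EU_{j_1-1}+\sum_{j\in J}\omega_j\,\mathbb E[\rho U_{j-1}-g_{j-1}].\tag{12}$$

**Step 3. First bound on the future error.** By (2), $v_i\le2\mathbb E_{i-1}[c_i(N_i^+-N_i^-)]$. Put $\bar H_i=\max_\pm H_i(N^\pm)$. On $\Omega_i$, (9) yields $v_i\le4h\bar H_i+8\sqrt{2hv_i\bar H_i}$, and hence
$$v_i\le144\,h\bar H_i.\tag{13}$$
Apply (10) to $q^\pm$, with the sign that attains $\bar H_i$. On $\Omega_i$ this gives
$$|e_i|\le48\sqrt h\sum_\pm\sqrt{H_i(q^\pm)H_i(N^\pm)}.$$
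Now apply Cauchy–Schwarz and (8), with $b=1$ for $q^\pm$ and $b=2h$ for $N^\pm$:
$$U_j\le C\sqrt h\sum_\pm\sqrt{(Lq_j^\pm+\nu)\min(2h,LN_j^\pm+\nu)}\le CL\sqrt{hg_j}+C\varepsilon.\tag{14}$$
Using the first entry of the minimum in (8) for both factors also gives $U_j\le C$.

**Step 4. Second bound on the future error.** Put $w_i=v_i\mathbf 1_{\Omega_i}$ for $i\in J$, and $w_i=0$ otherwise. By (8) and (13),
$$\mathbb E_j\sum_{i>j}w_i\le Ch^2.$$
This holds at every $j$, and therefore at stopping times.

Let $q$ be either $q^+$ or $q^-$. Write $q_{i-1}=\int_0^1\mathbf 1_{\{q_{i-1}>t\}}\,dt$, and stop at the first time at or after $j$ when $q>t$. The maximal inequality gives
$$\mathbb E_j\sum_{i>j}q_{i-1}w_i\le Ch^2\int_0^1\min(1,q_j/t)\,dt\le Ch^2(Lq_j+\nu).$$
By (9), $|e_i|\le4hH_i(q)+2q_{i-1}v_i/h$. Summing and applying (8) gives $U_j\le Ch(Lq_j+\nu)$. As this holds for both signs,
$$U_j\le Ch\big(L\min(q_j^+,q_j^-)+\nu\big).\tag{15}$$

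**Step 5. Combining the bounds.** Maximizing over $g_j$ in (14) gives
$$\rho U_j-g_j\le C\rho^2L^2h+C\varepsilon.$$
Also $g_j\ge\min(q_j^+,q_j^-)|N_j-a|$. Thus (15) gives $\rho U_j-g_j\le C\varepsilon$ whenever $|N_j-a|>C\rho Lh$. Together,
$$\rho U_j-g_j\le C\rho^2L^2h\,\mathbf 1\{|N_j-a|\le C\rho Lh\}+C\varepsilon.$$

Insert this in (12) and integrate against $\mu$. Since $N_j$ does not depend on $a$, the indicator has integral at most $C(\rho Lh)^{s-1}$. By (7), the excess risk is at most $C(\rho L)^{s+1}h^s+C\varepsilon$. ∎

### B.5 Proof of Theorem 4.7 (Convergence rate)

Since $|\psi(P)|\le1+\kappa$, we may assume that $\Lambda$ exceeds a large constant.

**Step 1. Stochastic error.** There is $K=D^{CD}$ such that every tree used in (4) has at most $K$ vertices and each of the following is at most $e^K$:

- the number of these labeled trees, which is at most $(4|\mathcal Y|)^{Qk+1}$;
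- the absolute coefficient of any moment in $F_1(\alpha)$ or $F_2(\alpha)$, for $\|\alpha\|_1\le e^k$;
- the factor $(C|\tau|)^{3|\tau|}$ in Lemma 4.2.

Choose $D=\lfloor c\Lambda/\log\Lambda\rfloor$, with $c$ small enough that $K\le\varrho/100$. Then $(d/n)^K\le d^{1/100}$ and $K\le\log d/(100\log2)$. In particular, $K\le\sqrt d\le n$. Lemma 4.2 gives
$$\mathbb E\sup_{\|\alpha\|_1\le e^k}\sum_{i=1}^2|\hat F_i(\alpha)-F_i(\alpha)|\le2e^{3K}\sqrt{\frac{(d/n)^K}{d}}\le2d^{-2/5}\le\varepsilon^2.$$
The last inequality uses $d\ge2^{100K}$ and $K\ge D$. With probability at least $1-\varepsilon$, the supremum is at most $\varepsilon$.

**Step 2. Approximation error.** On this event, every feasible $\alpha$ has $\|\theta(\alpha)\|^2\le1+3\varepsilon$. The risk is $\kappa$-Lipschitz, and $|F_1(\alpha)-R(\theta(\alpha))|\le\nu$. Hence $\hat\psi\ge\psi(P)-C\varepsilon$.

The coefficients of $\bar\theta$ from Corollary 4.6 are feasible, so also
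$$\hat\psi\le\psi(P)+CD^{-1-3s/2}\log^7D.$$
Because the estimator is clipped, the complementary event contributes at most $C\varepsilon$ to the expected error. The label reduction contributes another $C\varepsilon$. Substitute the value of $D$ and use $1+3s/2\le4$. ∎

### B.6 Proof of Theorem 4.8 (Minimax lower bound)

In this proof, set $D=3+\lceil\log_2\varrho\rceil$, so that $D\le4\Lambda$. Write $\varphi=\varphi_s$ and
$$a=\frac1{10D},\qquad z_0=\frac1{8D^{3/2}},\qquad\lambda=\frac{\varphi'(z_0)}{10},\qquad\Gamma=\frac{2\lambda z_0}{D+1}\ge\frac{D^{-1-3s/2}}{320}.$$

**Step 1. Two low-dimensional problems.** Let $S\in\{0,1\}$ index the hypothesis. Draw a type $T$ uniformly from $\{0,\dots,D\}$, and generate $(X_0,Z)\in\mathbb R\times[-1,1]^D$ as follows. Unspecified coordinates of $Z$ are zero.

- **Source, $T=0$.** Set $X_0=-2\lambda$ and $Z_1=-\lambda/D$.
- **Link, $T=j\in\{1,\dots,D-1\}$.** Set $X_0=2$. The pair $(Z_j,Z_{j+1})$ equals $(1,-1)$ or $(-1,-1)$ with probability $a$ each. Otherwise it equals $(0,2a/(1-2a))$.
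- **Sink, $T=D$.** Set $X_0=2$. If $S=0$, set $Z_D=0$. If $S=1$, let $Z_D$ equal $1$ or $-1$ with probability $a$ each, and zero otherwise.

On the unit ball, consider the risk
$$R^\circ(\theta_0,\vartheta)=\mathbb E\varphi(1-\theta_0X_0+\langle\vartheta,Z\rangle).$$
Put $t=1-2\theta_0$ and $z=t+\vartheta_1/D$. For a source, the argument of $\varphi$ is $1+\lambda-\lambda z\ge1-\sqrt5\lambda>1/2$. The source loss is therefore $\varphi(1+\lambda)-\lambda z$.

If $S=1$, set $\vartheta_{D+1}=0$. By convexity, the conditional risks of the other types sum to at least
$$a\sum_{j=1}^D\varphi(t+\vartheta_j-\vartheta_{j+1})\ge\frac{\varphi(z)}{10}\ge\lambda(z-z_0).$$
Thus $(D+1)\min R^\circ\ge\varphi(1+\lambda)-\lambda z_0$.

If $S=0$, take $\theta_0=(1+z_0)/2$ and $\vartheta_j=1/(2\sqrt D)$ for every $j$. This point lies in the unit ball and has $t=-z_0$ and $z=3z_0$. Every link and sink has zero loss, because $2a/(1-2a)\le1/(4D)$. Thus $(D+1)\min R^\circ\le\varphi(1+\lambda)-3\lambda z_0$.

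The two optimal values differ by at least $\Gamma$.

**Step 2. Embedding in dimension $d$.** Put $m=\lfloor(d-1)/D\rfloor$ and $\delta=\Gamma/10$. Since $D\le C\log\log d$, for large $d$ we have $Dm\ge d/2$ and $\delta\sqrt m\ge1$.

Draw independent uniform signs $u_{ji}$, for $j\le D$ and $i\le m$, once for the whole sample. Given $(u,T,Z)$, let $\chi_{ji}$ be independent signs with means $-Z_ju_{ji}/(\delta\sqrt m)$. Set $X=(X_0,\delta\chi)$, padded with zeros, and $Y=1$. (Multiplying both by an independent uniform sign gives an equivalent problem with balanced labels.)

For fixed $u$, we have $\delta\chi=-UZ+W$. Column $j$ of $U$ equals $u_j/\sqrt m$ on block $j$ and zero elsewhere, so the columns are orthonormal. Conditionally on $(T,Z)$, the coordinates of $W$ are independent and centered. For $\|v\|\le1$,
$$\|\langle v,W\rangle\|_{L^2}\le\delta,\qquad\|\langle v,W\rangle\|_{L^p}\le2\delta\sqrt p,$$
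where the second bound follows from symmetrization and Khintchine's inequality.

Since $\|(X_0,Z)\|\le\sqrt6$, Assumption 2.1 holds with $\kappa=3$. Moreover, $|\psi(P)-\min R^\circ|\le\delta$ for every $u$. Every value of $\psi$ under $S=1$ therefore exceeds every value under $S=0$ by at least $0.8\Gamma$.

**Step 3. Comparison with erasures.** We use the following case of Polyanskiy and Wu (2020, Theorem 3 and Remark 3 of the arXiv version).

> Let $S,\mathbf T,(b_e)$ be finitely many discrete variables with any joint law, where the $b_e$ are signs. Obtain $\chi_e$ by multiplying each $b_e$ by an independent sign of mean $\sqrt\pi$. Let $G$ independently retain each index $e$ with probability $\pi$. Then
> $$I(S;\chi\mid\mathbf T)\le I\big(S;(b_e)_{e\in G}\mid\mathbf T,G\big).$$

Take $S$ uniform, let $\mathbf T$ list the $n$ types, and put $\pi=1/(\delta^2m)$. For observation $l$ and coordinate $(j,i)$, let $b_{lji}$ be $u_{ji}$ times a conditionally independent sign of mean $-Z_{lj}$. This generates the required law of $\chi$.

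The sample is a function of $(\mathbf T,\chi)$, and $\mathbf T$ is independent of $S$. Hence
$$I(S;\text{sample})\le I\big(S;(b_e)_{e\in G}\mid\mathbf T,G\big).\tag{16}$$
We regard $G$ as a bipartite graph between the $n$ observations and the $Dm$ coordinates.

**Step 4. Small trees carry no information.** Put $K=2^{D-1}\ge4\varrho$. Call $G$ *good* if it is a forest and each component contains fewer than $K$ observations. We claim that, given $\mathbf T$ and a good $G$, the revealed signs have the same law under both hypotheses.

It suffices to compare the expectations of their products. For $F\subseteq G$, let $\deg_F(l,j)$ count the edges from observation $l$ to block $j$. Averaging over $u$ gives
$$\mathbb E\Big[\prod_{e\in F}b_e\,\Big|\,\mathbf T,S\Big]=\mathbf 1\{\text{all coordinates have even }F\text{-degree}\}\prod_l\mathbb E\Big[\prod_j(-Z_j)^{\deg_F(l,j)}\,\Big|\,T_l,S\Big].$$
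This can depend on $S$ only if $F$ touches a sink and the expression is nonzero under $S=1$. Suppose so. Then:

- a source has edges only to block 1;
- a sink has an even number of edges, all to block $D$;
- a link of type $j$ has edges only to blocks $j$ and $j+1$, with an even number to block $j$;
- a link cannot have exactly one edge, since its vector $Z$ has mean zero.

Root the corresponding component of $F$ at the touched sink. We show by induction on subtree height that every coordinate in block $j$ has at least $2^{j-1}$ observations among its descendants. The coordinate has even degree, so it has a child observation. There are three cases.

1. The child is a source. Then $j=1$ and the claim holds.
2. The child has type $j$. By parity it has a child in block $j$, and induction applies.
3. The child is a link of type $j-1$. It has either another neighbor in block $j$ or at least two children in block $j-1$. Induction gives the claim in both cases.

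The root has a neighbor in block $D$, so its component contains at least $K$ observations. This contradicts goodness and proves the claim. By (16),
$$I(S;\text{sample})\le\mathbb P(G\text{ is not good})\log2.$$

**Step 5. The graph is good with high probability.** Put $B=Dm\pi=D/\delta^2$ and $\zeta=nB\pi\le2B^2n/d$. Since $B\le C(\log\log d)^9$ and $d/n\ge\log d$, for large $d$ we have
$$16\zeta\le\sqrt{n/d}.$$
The expected number of cycles is at most $\sum_{i\ge2}\zeta^i/(2i)\le\zeta^2$.

A component with at least $K$ observations contains a tree with exactly $K$ observations and $r<K$ coordinates. There are at most $4^{K+r}$ rooted plane trees of that size. The expected number of such subtrees is therefore at most
$$\sum_{r<K}4^{K+r}n^K(Dm)^r\pi^{K+r-1}\le\pi^{-1}(16\zeta)^K\le d\,(n/d)^{2\varrho}=\frac1d.$$
Thus $I(S;\text{sample})\to0$ as $d\to\infty$, uniformly in $s$ and in $n\le d/\log d$.

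**Step 6. Conclusion.** By Pinsker's inequality, for $d\ge d_0$ the sample laws under the two hypotheses, averaged over $u$, have total variation distance at most $1/2$. Every test of $S$ then has average error probability at least $1/4$.

Threshold any estimator in the middle of the gap from Step 2. Whenever this test errs, the estimation error is at least $0.4\Gamma$. Consequently,
$$\mathcal E_{n,d}(\ell_s)\ge\Gamma/10\ge c\,\Lambda^{-1-3s/2}.\qquad∎$$
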